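# Shallow Normalized Neural Networks Reproduce Stable Deep Models of Linear Size in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** A soft-constrained neural network for density estimation (SC-NN-4pdf) rectifies the output of a perceptron and divides it by its integral. One hidden layer is known to give universal approximation, but that result comes with no bound on the number of neurons. We show that in Wasserstein distance, rectification and normalization can replace depth. Consider a deep generative or energy-based model on $[0,1]^d$ with $O(d)$ nodes, whose weights and sensitivity to rounding are polynomially bounded. One hidden layer of $\mathrm{poly}(d/\epsilon)$ logistic neurons reproduces it within $\epsilon$. With cosine neurons and exponentially large weights, one hidden layer reproduces every sampler of polynomial size. This yields an exact description of the distributions that such networks model efficiently. The rectifier is necessary: a one-hidden-layer network that is non-negative on the cube before rectification needs exponentially many neurons for a single truncated Gaussian, for any continuous activations and any weights. The results concern representation, not training.

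**Keywords:** soft-constrained neural network; density estimation; curse of dimensionality; depth separation; Wasserstein distance

## 1. Introduction

A neural estimate of a probability density function (pdf) has to be non-negative and to integrate to one. The SC-NN-4pdf [1,2] meets these requirements by means of a ReLU output neuron followed by normalization. Trentin [1] deduced from classical approximation theory [3] that one hidden layer of logistic sigmoids can model any continuous pdf on a compact set. He proposed using the trained network as a generative model, and noted that the curse of dimensionality remained unresolved. This leaves a basic question: which high-dimensional distributions can the architecture model with polynomially many neurons?

Function approximation suggests a pessimistic answer. The standard dimension-free bounds for one hidden layer impose a Fourier or variation-norm condition on the pdf or on its logarithm [4–6]. Without such a condition, functions that are easy for two hidden layers can be exponentially hard for one [7,8]. Recent work extends this separation to constant accuracy [9], to Gaussian inputs [10], and to arbitrary ridge functions on the cube [11]. There is also a lower bound for the Gaussian function itself [12]. Positive results in Wasserstein distance for compositional distributions use deep generators, for instance one hidden layer for each function in the composition [13].

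These lower bounds concern networks with a linear output. We show that the two operations introduced to satisfy the axioms of probability change the answer. All the approximations below are in Wasserstein distance.

- A stable deep model with $n\ge d$ nodes and bound $B$ (Definition 1) is reproduced within $\epsilon$ by one hidden layer of $(nB/\epsilon)^{O(n/d)}$ logistic or ReLU neurons (Theorem 1). The bound is polynomial when $n=O(d)$, and the depth enters only through $B$.
- A Boolean sampler with $s$ gates is reproduced by $(s+d)\,2^{6s/d}\,\mathrm{poly}(1/\epsilon)$ such neurons (Theorem 2).
- With cosine neurons, both bounds become polynomial for all $n$ and $s$. Consequently, among networks with at most exponentially large weights and with output reaching $1/2$, depth gives no superpolynomial advantage over one cosine layer (Corollary 2).
- If the rectifier is never active, every sufficiently concentrated distribution requires $e^{\Omega(d)}$ neurons in one hidden layer (Theorem 3).

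The idea is to store the internal state of the deep model in the low-order digits of the input. The hidden layer only has to check this state. The rectifier removes the inputs that fail the check, and normalization restores the mass.

Several ingredients are classical. Checking a computation through auxiliary variables goes back to Cook [14], and quadratic penalties were used to decouple neural layers in [15]. Our packing of digits is a form of Kronecker substitution [16]. Sparse polynomials of high degree were used to encode Boolean formulas in [17], and digit expansions underlie the deep generators of [18,19]. Theorem 3 uses a tensor-product rank test, a device that appears in [11]. To our knowledge, the resulting simulation of deep models by shallow normalized pdfs is new.

Section 2 fixes the setting. Section 3.1 gives the construction, Sections 3.2 and 3.3 apply it, and Section 3.4 proves the lower bound. Section 4 concludes.

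## 2. Materials and Methods

Let $I_d=[0,1]^d$. A *shallow SC-NN-4pdf* with $m$ hidden neurons computes

$$f(\mathbf x)=c_0+\sum_{j=1}^m c_j\,\sigma(\mathbf w_j\cdot\mathbf x+b_j),\qquad \tilde p(\mathbf x)=\frac{f_+(\mathbf x)}{\int_{I_d}f_+},\qquad \mathbf x\in I_d, \tag{1}$$

where $f_+=\max(f,0)$ is not identically zero. Unless stated otherwise, $\sigma$ is the logistic sigmoid, the ReLU, or the cosine. The entries of $\mathbf w_j$ and the $b_j$ are the *hidden weights*, and the $c_j$ are the *output weights*.

Dividing the output weights by $\int f_+$ satisfies the unit-integral constraint of [1,2] exactly and leaves $\tilde p$ unchanged. Our weight bounds refer to the network before this division.

For distributions $p,q$ on $I_d$, the Wasserstein distance is

$$W(p,q)=\inf E\|\mathbf X-\mathbf Y\|_\infty,$$

where the infimum runs over couplings of $\mathbf X\sim p$ and $\mathbf Y\sim q$. It is at most the total variation distance. Using the Euclidean norm would cost a factor of at most $\sqrt d$. Throughout, $\epsilon\in(0,1)$, and $C$ denotes an absolute constant that may change between occurrences.

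### 2.1. Deep Models and Circuit Samplers

**Definition 1.** *Let $n\ge d$ and $B\ge2$ be integers. A stable deep model with bound $B$ has nodes $\mathbf v=(v_1,\dots,v_n)\in[0,1]^n$ with the following properties.*

*(i) Each node is either a seed or is computed as*

$$v_j=\Phi_j(\mathbf v)=\sum_{k=1}^{B}h_{jk}(\mathbf a_{jk}\cdot\mathbf v). \tag{2}$$

*Here $\mathbf a_{jk}$ involves only earlier nodes and $\|\mathbf a_{jk}\|_1\le B$. Each $h_{jk}:\mathbb R\to[-B,B]$ is $B$-Lipschitz, and $\Phi_j$ maps $[0,1]^n$ into $[0,1]$.*

*(ii) Let $\mathbf v$ be an exact evaluation, let $\mathbf v'\in[0,1]^n$, and let $\delta>0$. If $|v_j'-v_j|\le\delta$ at the seeds and $|v_j'-\Phi_j(\mathbf v')|\le\delta$ at the computed nodes, then $\|\mathbf v'-\mathbf v\|_\infty\le B\delta$.*

*(iii) The joint pdf of the seeds is proportional to $\exp(\lambda v_n)$, for some $\lambda\in[0,B]$.*

*The distribution of the model is the law of $d$ distinct designated output nodes.*

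Taking $\lambda=0$ gives a generator driven by uniform noise. Taking the seeds as outputs gives an energy-based model. The definition also allows energy-based models with latent variables.

An ordinary neuron needs one term in Equation (2). A node can also be an output of a whole one-hidden-layer block, whose inner neurons are then not counted in $n$. Thus, after rescaling, a residual network with a bounded number of blocks, state dimension $O(d)$, and polynomial inner width has $n=O(d)$.

Each $\Phi_j$ is $B^3$-Lipschitz in the maximum norm. Hence condition (ii) is automatic at depth $D\ge1$ once $B$ is replaced by $2B^{3D}$. At bounded depth it is therefore no restriction.

**Definition 2.** *A circuit sampler of size $s$ is a Boolean circuit with $s$ gates of fan-in at most two, its independent fair input bits being counted as gates. Designated gates give the binary digits, after the point, of $d$ numbers in $[0,1)$. A designated acceptance gate equals 1 with positive probability. The distribution of the sampler is the law of the $d$ numbers conditional on acceptance.*

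The acceptance probability may be exponentially small.

## 3. Results

We first show that a distribution described by integer ridge functions of $dL$ discrete variables can be folded into a network with only $d$ inputs. Both kinds of model in Section 2.1 are then put into this form.

### 3.1. Folding Latent Variables into the Input

**Lemma 1.** *Let $\beta\ge32$, $R>0$, and $r,\eta\in(0,1/4]$. Let $g$ be a $\beta$-periodic step function with at most two jumps in every half-open interval of length one. There is a univariate one-hidden-layer network $\tilde g$, with linear output, such that for $u\in[-R,R]$:*

*(i) $\min g\le\tilde g(u)\le\max g$;*

*(ii) $|\tilde g(u)-g(u)|\le\eta(\max g-\min g)$ whenever $u$ is at distance at least $r$ from all jumps.*

*It can be built from at most $4R+6$ logistic neurons, from twice as many ReLU neurons, or from $\lceil C(\beta/r)^2\log(\beta/(r\eta))\rceil$ cosine neurons.*

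**Proof.** Both properties hold for the convolution of $g$ with any probability kernel that has mass at most $\eta$ outside $(-r,r)$.

For logistic or ReLU neurons, first continue $g$ by constants outside $[-R-1,R+1]$. At most $4R+6$ jumps remain. Convolution with the logistic density of slope $r^{-1}\log(2/\eta)$ turns each jump into one sigmoid. Convolution with the uniform density on $[-r,r]$ turns it into two ReLUs.

For cosine neurons, convolve on $\mathbb R/\beta\mathbb Z$ with the kernel proportional to $\cos^{2k}(\pi u/\beta)$. The result is a trigonometric polynomial of degree at most $k$. The mean of $\cos^{2k}$ is at least $1/(2k+1)$, and $\cos^2(\pi u/\beta)\le1-4r^2/\beta^2$ for $r\le|u|\le\beta/2$. The mass outside $(-r,r)$ is thus at most $(2k+1)e^{-4kr^2/\beta^2}$. This is at most $\eta$ when $k$ is the stated number of neurons. $\square$

Let $N\ge2$, $L\ge1$, and $A\ge1$ be integers. Let $Z$ be the set of arrays $\mathbf z=(z_{il})$, with $1\le i\le d$ and $0\le l<L$, whose entries lie in $\{0,\dots,N-1\}$. Consider a function

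$$F(\mathbf z)=\sum_{j=1}^J g_j(\mathbf a_j\cdot\mathbf z),\qquad \mathbf a_j\in\mathbb Z^{dL},\quad\|\mathbf a_j\|_1\le A,\quad\sum_j\max|g_j|\le H. \tag{3}$$

We call $F$ a *score* if $|F|\ge1$ on $Z$ and $F>0$ somewhere. Let $\pi$ be the distribution on $Z$ proportional to $F_+$. Let $\mu_F$ be the law under $\pi$ of the point $\mathbf y(\mathbf z)$ with coordinates $(z_{i0}+\frac12)/N$. The entries with $l\ge1$ are latent variables.

**Proposition 1.** *Let $F$ be a score, and put $\beta=16AN$ and $G=(dL\beta\log(2H))^C$. There is a shallow SC-NN-4pdf with $W(\tilde p,\mu_F)\le1/N$ and $\max_{I_d}f\ge1/2$. It can be built from either*

*(a) at most $2(J+dL)\beta^L$ logistic or ReLU neurons, or*

*(b) at most $(J+dL)G$ cosine neurons.*

*In both cases the hidden weights have modulus at most $G\beta^L$, and the output weights at most $GH$.*

**Proof.** Set

$$\tau=\frac1{8A},\qquad\kappa=\frac1{8dN},\qquad r=\kappa\tau=\frac1{4d\beta},\qquad\eta=\frac{\kappa}{4HdL}.$$

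*Step 1: the network.* Define the affine functions

$$u_{il}(\mathbf x)=\beta^l\left(Nx_i-\tfrac12\right).$$

Since $|\mathbf a_j\cdot\mathbf z|<\beta/16$, distinct values of $\mathbf a_j\cdot\mathbf z$ have distinct residues modulo $\beta$. Extend $g_j$ from these values to a $\beta$-periodic function on $\mathbb Z$, with value zero at the unused residues. Extend it to $\mathbb R$ by rounding the argument to the nearest integer.

Call an integer *admissible* if its residue modulo $\beta$ lies in $\{0,\dots,N-1\}$. Let $\chi(u)=0$ if $u$ is within $\tau$ of an admissible integer, and $\chi(u)=1$ otherwise.

On $I_d$, all $u_{il}$ and all $\mathbf a_j\cdot\mathbf u$ have modulus at most $R=\beta^L/16$. Apply Lemma 1 to each $g_j$ and to $\chi$, and put

$$f(\mathbf x)=\sum_{j=1}^J\tilde g_j\big(\mathbf a_j\cdot\mathbf u(\mathbf x)\big)-2H\sum_{i,l}\tilde\chi\big(u_{il}(\mathbf x)\big). \tag{4}$$

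Every argument is affine in $\mathbf x$, so $f$ has one hidden layer. The neuron counts follow from Lemma 1, since $4R+6\le\beta^L$ and $\beta/r=4d\beta^2$.

The slopes and frequencies used in Lemma 1 are polynomial in $d$, $\beta$, and $\log(1/\eta)$. The output coefficients used there are at most $\max|g|/r$ in modulus. This gives the weight bounds.

*Step 2: the boxes.* For $\mathbf z\in Z$, define an outer box $Q_+(\mathbf z)$ and an inner box $Q_-(\mathbf z)$ by

$$Q_\pm(\mathbf z)=\Big\{\mathbf x:\ \Big|Nx_i-\tfrac12-\sum_{l<L}z_{il}\beta^{-l}\Big|\le(1\pm\kappa)\tau\beta^{1-L}\ \text{ for all }i\Big\}.$$

On $Q_\pm(\mathbf z)$ we have

$$u_{il}\equiv z_{il}+e_{il}\pmod\beta, \tag{5}$$

where $|e_{i,L-1}|\le(1\pm\kappa)\tau$ and $e_{il}=(z_{i,l+1}+e_{i,l+1})/\beta$ for $l<L-1$. In particular, $|e_{il}|\le N/\beta=\tau/2$ for $l<L-1$. For $l=0$, Equation (5) is an equality of real numbers.

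All the residuals $e_{il}$ thus have modulus at most $2\tau\le1/4$. Therefore $\mathbf z$ can be recovered from $\mathbf x$ by rounding, and the outer boxes are disjoint. Each lies within $1/(4N)$ of $\mathbf y(\mathbf z)$, hence inside $I_d$.

On $Q_+(\mathbf z)$, Equation (5) shows that $\mathbf a_j\cdot\mathbf u$ is within $2A\tau=1/4$ of $\mathbf a_j\cdot\mathbf z$ modulo $\beta$. The jumps of $g_j$ are at half-integers, so the first sum in Equation (4) is within $2H\eta$ of $F(\mathbf z)$. Each $\tilde\chi(u_{il})$ is non-negative, and is at most $\eta$ on $Q_-(\mathbf z)$. Hence

$$f\le F(\mathbf z)+\kappa\ \text{ on }Q_+(\mathbf z),\qquad f\ge F(\mathbf z)-\kappa\ \text{ on }Q_-(\mathbf z). \tag{6}$$

*Step 3: outside the boxes.* Suppose that $\mathbf x\in I_d$ and that every $u_{il}(\mathbf x)$ is within $(1+\kappa)\tau$ of an admissible integer. We claim that $\mathbf x$ lies in an outer box.

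Since $u_{i0}\in[-\frac12,N-\frac12]$, we can write $u_{i0}=z_{i0}+e_{i0}$, with $z_{i0}\in\{0,\dots,N-1\}$ and $|e_{i0}|\le(1+\kappa)\tau$. If Equation (5) holds at level $l$ with $|e_{il}|\le1/4$, then

$$u_{i,l+1}\equiv\beta e_{il}\pmod\beta,\qquad|\beta e_{il}|\le\beta/4.$$

The only admissible integers within $1/4$ of $[-\beta/4,\beta/4]$ are $0,\dots,N-1$. Thus $\beta e_{il}=z_{i,l+1}+e_{i,l+1}$, with $z_{i,l+1}$ in this set and $|e_{i,l+1}|\le(1+\kappa)\tau$. Induction proves the claim.

Outside the outer boxes, therefore, some $\tilde\chi(u_{il})$ is at least $1-\eta\ge3/4$. At such points $f\le H-3H/2<0$.

*Step 4: the masses.* If $F(\mathbf z)\le-1$, Equation (6) gives $f_+=0$ on $Q_+(\mathbf z)$. If $F(\mathbf z)\ge1$, it gives $\max f\ge1/2$ and

$$(1-\kappa)^{d+1}\,\omega F(\mathbf z)\le\int_{Q_+(\mathbf z)}f_+\le(1+\kappa)^{d+1}\,\omega F(\mathbf z),$$

where $\omega=(2\tau\beta^{1-L}/N)^d$ does not depend on $\mathbf z$. By Step 3 there is no other mass. After normalization,

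$$\int_{Q_+(\mathbf z)}\tilde p\ \ge\ \Big(\frac{1-\kappa}{1+\kappa}\Big)^{d+1}\pi(\mathbf z)\ \ge\ \Big(1-\frac1{2N}\Big)\pi(\mathbf z).$$

We can thus couple $\mathbf X\sim\tilde p$ and $\mathbf z\sim\pi$ so that $\mathbf X\in Q_+(\mathbf z)$ with probability at least $1-1/(2N)$. It follows that $W(\tilde p,\mu_F)\le1/(4N)+1/(2N)$. $\square$

### 3.2. Simulation of Deep Models

**Theorem 1.** *Let $p$ be the distribution of a stable deep model with $n$ nodes and bound $B$. Put $M=(nB/\epsilon)^{C\lceil n/d\rceil}$. There is a shallow SC-NN-4pdf with $W(\tilde p,p)\le\epsilon$. It can be built from either*

*(a) at most $M$ logistic or ReLU neurons, or*

*(b) at most $(nB/\epsilon)^C$ cosine neurons.*

*In both cases the hidden weights have modulus at most $M$, and the output weights at most $e^\lambda M$.*

**Proof.** Let

$$N=\lceil11nB^4/\epsilon\rceil,\qquad\theta=2nB^2/N<1/2,\qquad L=\lceil n/d\rceil.$$

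Assign to node $j$ an entry $z_j$ of the array $\mathbf z$, placing the output nodes at level $l=0$. Write $\hat v_j=(z_j+\frac12)/N$. The unused entries remain unconstrained, which does not affect the law of the others.

*Step 1: integer evaluation.* Let $j$ be a computed node. Replace $\Phi_j$ by $\Phi_j'=\theta+(1-2\theta)\Phi_j$, which takes values in $[\theta,1-\theta]$ and differs from $\Phi_j$ by at most $\theta$. It has the form (2) with $B$-Lipschitz functions $h'_{jk}$, the constant being absorbed into the first.

Round the entries of $N\mathbf a_{jk}$ to the nearest integers, obtaining $\boldsymbol\alpha_{jk}$ with $\|\boldsymbol\alpha_{jk}\|_1\le2NB$. Define

$$S_j(\mathbf z)=\sum_{k=1}^B\operatorname{round}\Big(N\,h'_{jk}\big(\boldsymbol\alpha_{jk}\cdot\hat{\mathbf v}/N\big)\Big).$$

Each term is an integer-valued function of $\boldsymbol\alpha_{jk}\cdot\mathbf z$, of modulus at most $2NB$. Adding the rounding errors gives

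$$\Big|\frac{S_j+\frac12}{N}-\Phi_j'(\hat{\mathbf v})\Big|\le\frac{nB^2+B+1}{2N}\le\frac\theta2.$$

Hence $S_j\in\{0,\dots,N-1\}$. Each choice of the seed entries therefore extends uniquely to a solution of the equations $z_j=S_j(\mathbf z)$ at the computed nodes. This solution satisfies $|\hat v_j-\Phi_j(\hat{\mathbf v})|\le2\theta$.

*Step 2: the score.* Put

$$F(\mathbf z)=e^{\lambda\hat v_n}-2e^\lambda\sum_{j\ \mathrm{computed}}\big(z_j-S_j(\mathbf z)\big)^2. \tag{7}$$

On solutions, $F=e^{\lambda\hat v_n}\ge1$. Elsewhere, $F\le-1$.

Expanding the squares gives at most $n(B+1)^2$ products. Each depends on two integer forms $\mathbf a\cdot\mathbf z$ and $\mathbf a'\cdot\mathbf z$, whose coefficient vectors have $\ell^1$ norm at most $A_0=2NB$. Since $|\mathbf a\cdot\mathbf z|<A_0N$, both values are determined by the single integer

$$(\mathbf a+2A_0N\mathbf a')\cdot\mathbf z.$$

Thus $F$ is a score, with

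$$J\le n(B+1)^2+1,\qquad A=12B^2N^3,\qquad H=e^\lambda(1+18nB^4N^2).$$

*Step 3: comparison with $p$.* Given real seeds, let $\mathbf v$ be the exact evaluation. Let $\hat{\mathbf v}$ be the solution obtained by moving each seed to the midpoint of its interval of length $1/N$. Stability gives $\|\mathbf v-\hat{\mathbf v}\|_\infty\le2B\theta$.

The distribution $p$ is the output law of $\mathbf v$ when the seeds have pdf proportional to $e^{\lambda v_n}$. Likewise, $\mu_F$ is the output law of $\hat{\mathbf v}$ when they have pdf proportional to $e^{\lambda\hat v_n}$. The ratio of these two normalized pdfs is at least $e^{-4B^2\theta}$, so their total variation distance is at most $4B^2\theta$. Therefore

$$W(p,\mu_F)\le2B\theta+4B^2\theta\le10nB^4/N.$$

Proposition 1 adds an error of at most $1/N$, for a total of at most $\epsilon$. Since $J$, $\beta$, and $G$ are at most $(nB/\epsilon)^C$, it also gives the stated bounds on size and weights. $\square$

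The estimate $\tilde p$ is supported on tiny boxes. Adding a small uniform noise to its samples removes this fine structure.

**Corollary 1.** *In Theorem 1, suppose that $p$ has a pdf with $\int_{\mathbb R^d}|p(\mathbf x+\mathbf h)-p(\mathbf x)|\,d\mathbf x\le\Lambda\|\mathbf h\|_\infty$ for all $\mathbf h$. Let $U$ be the uniform pdf on $[0,\rho]^d$, where $\rho=\sqrt{2d\epsilon/\Lambda}$. Then $\|\tilde p*U-p\|_{L^1}\le3\sqrt{d\Lambda\epsilon}$.*

**Proof.** The translates of $U$ by $\mathbf x$ and $\mathbf y$ are at $L^1$ distance at most $2d\|\mathbf x-\mathbf y\|_\infty/\rho$. Averaging over an optimal coupling gives $\|\tilde p*U-p*U\|_{L^1}\le2d\epsilon/\rho$. By hypothesis, $\|p*U-p\|_{L^1}\le\Lambda\rho$. Adding the two bounds proves the claim. $\square$

### 3.3. Simulation of Circuit Samplers

Circuits require no stability assumption.

**Theorem 2.** *Let $p$ be the distribution of a circuit sampler of size $s$. There is a shallow SC-NN-4pdf with $W(\tilde p,p)\le\epsilon$ and $\max_{I_d} f\ge1/2$. It can be built from either*

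*(a) at most $C(s+d)\,2^{6s/d}\epsilon^{-13}$ logistic or ReLU neurons, or*

*(b) at most $((s+d)/\epsilon)^C$ cosine neurons.*

*In both cases all weights have modulus at most $2^{6s/d}((s+d)/\epsilon)^C$.*

**Proof.** Let $b=\lceil\log_2(4/\epsilon)\rceil$, $N=2^b$, and $L=1+\lceil s/(db)\rceil$. Regard the entries of $\mathbf z$ as words of $b$ bits, and assign one bit at the levels $l\ge1$ to each gate. Impose three kinds of constraint:

- every gate other than an input has the correct value, given its arguments;
- the acceptance gate equals 1;
- each bit of $z_{i0}$ equals the corresponding leading digit of the $i$-th output, missing digits being zero.

Let $F$ be 1 minus twice the number of violated constraints. A constraint involves at most three words $z,z',z''$, so it is a function of $z+Nz'+N^2z''$. Hence $F$ is a score with $A=3N^2$, $J\le s+db+2$, and $H=2J$.

Every accepted input string gives the same number of solutions. Therefore $\mu_F$ is the image of $p$ under rounding to the midpoints of the grid of mesh $1/N$. Proposition 1 yields a network with $W(\tilde p,p)\le2/N\le\epsilon$.

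Finally, $\beta=48N^3\le N^6$, so $\beta^L\le N^{12}2^{6s/d}$. Together with $N\le8/\epsilon$ and $dL\le2d+s$, this gives the stated bounds. $\square$

Consider now a feed-forward network of any depth, whose hidden neurons are logistic, ReLU, or cosine. Its output $f$ is rectified and normalized as in Equation (1). Call the network *$T$-bounded* if it has at most $T$ hidden neurons, all its weights have modulus at most $2^T$, and $\max_{I_d}f\ge1/2$.

**Corollary 2.** *Let $p_d$ be a distribution on $I_d$ for each $d$. The following are equivalent, where $T$ is bounded by a polynomial in $d/\epsilon$ in each case. For all $d$ and $\epsilon$, the distribution $p_d$ is within Wasserstein distance $\epsilon$ of:*

*(i) the distribution of a circuit sampler of size at most $T$;*

*(ii) the estimate of a $T$-bounded network with one hidden layer of cosine neurons;*

*(iii) the estimate of a $T$-bounded network of arbitrary depth.*

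**Proof.** Theorem 2(b) shows that (i) implies (ii), and (ii) is a special case of (iii).

Assume (iii). Let $K$ be the least power of two above $((T+d+1)2^T)^{T+1}$. Induction over the neurons shows that $K$ bounds both $|f|$ and its Lipschitz constant on $I_d$ in the maximum norm. Thus $f\ge1/4$ on a cube of side $1/(4K)$, and $\int f_+\ge\frac14(4K)^{-d}$.

Build a circuit that draws $\mathbf x\in[0,1)^d$ and $u\in[0,1)$ uniformly from the dyadic grids of mesh $2^{-t}$. It computes $f(\mathbf x)/K$ within $2^{-t}$, and accepts if $u$ is smaller than the computed value. With the weights rounded and hard-wired, standard fixed-point arithmetic does this with $\mathrm{poly}(d,T,t)$ gates.

The acceptance probability at $\mathbf x$ is within $3\cdot2^{-t}$ of $f_+/K$ throughout the grid cell of $\mathbf x$. The conditional law of $\mathbf x$ is therefore within Wasserstein distance $2^{-t}(1+6K/\int f_+)$ of $\tilde p$. This is at most $\epsilon$ for some $t$ polynomial in $d$, $T$, and $\log(1/\epsilon)$, which proves (i). $\square$

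### 3.4. Necessity of the Rectifier

The construction relies on $f$ being negative on most of the cube. The next result shows that some negative values are unavoidable. Let $\mathbf c=(\frac12,\dots,\frac12)$.

**Theorem 3.** *Let $p$ be any distribution on $I_d$ with $E_p\|\mathbf x-\mathbf c\|_2^2\le d/400$. Let $f=\sum_{j=1}^mg_j(\mathbf w_j\cdot\mathbf x)$, with arbitrary weights and arbitrary continuous functions $g_j$. Suppose that $f\ge0$ on $I_d$ and $\int f>0$. If $W(f/\!\int f,\ p)\le1/40$, then*

$$m\ge\frac{e^{d/16}}{4(d+1)}.$$

**Proof.** Normalize $f$ to have unit integral. Let $\phi(x)=\sin^2(\pi x)$, and let $D$ denote differentiation divided by $2\pi$. Define

$$P(x)=\begin{pmatrix}\phi&D\phi\\D\phi&D^2\phi\end{pmatrix}=\frac12\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac12\begin{pmatrix}-\cos2\pi x&\sin2\pi x\\ \sin2\pi x&\cos2\pi x\end{pmatrix}.$$

The last matrix is a reflection, so $P(x)$ has operator norm at most 1. For $V\subseteq\{1,\dots,d\}$, the matrix

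$$T_V=\int_{I_d}f(\mathbf x)\bigotimes_{i\in V}P(x_i)\,d\mathbf x$$

thus has operator norm at most 1 as well. Its rows and columns are indexed by subsets $S,S'$ of $V$.

Both $\phi$ and $\phi'$ vanish at 0 and 1. Integration by parts shows that a smooth term $g(\mathbf w\cdot\mathbf x)$ contributes to the entry $(S,S')$ the amount

$$\prod_{i\in S}w_i\ \prod_{i\in S'}w_i\ \ (-2\pi)^{-k}\int_{I_d}g^{(k)}(\mathbf w\cdot\mathbf x)\prod_{i\in V}\phi(x_i)\,d\mathbf x,\qquad k=|S|+|S'|.$$

Its columns lie in the span of the $d+1$ vectors $\big(\mathbf 1_{\{|S|=l\}}\prod_{i\in S}w_i\big)_S$, for $0\le l\le d$. By uniform approximation, the same holds for continuous $g$. Hence $T_V$ has rank at most $m(d+1)$.

Multiply $T_V$ by the orthogonal matrix $\bigotimes_{i\in V}\operatorname{diag}(1,-1)$. The trace of a matrix is at most its rank times its operator norm, so

$$\int_{I_d}f(\mathbf x)\prod_{i\in V}\Big(\frac12-\cos2\pi x_i\Big)\,d\mathbf x\le m(d+1).$$

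Averaging over all $2^d$ sets $V$ gives

$$\int_{I_d}f(\mathbf x)\prod_{i=1}^d\Big(\frac54-\sin^2\big(\pi(x_i-\tfrac12)\big)\Big)\,d\mathbf x\le m(d+1). \tag{8}$$

By concavity, $\log(1-4t/5)\ge-t\log5$ for $t\in[0,1]$. Since $\pi^2\log5<16$, the product in Equation (8) is at least $(5/4)^d\exp(-16\|\mathbf x-\mathbf c\|_2^2)$. It is positive everywhere, and at least $e^{d/16}$ on the set $\Omega=\{\mathbf x\in I_d:\|\mathbf x-\mathbf c\|_2\le\sqrt d/10\}$. Since $f\ge0$,

$$\int_\Omega f\le m(d+1)e^{-d/16}. \tag{9}$$

The function $\|\mathbf x-\mathbf c\|_2/\sqrt d$ is 1-Lipschitz in the maximum norm. Its mean is at most $1/20$ under $p$, hence at most $3/40$ under $f$. It exceeds $1/10$ outside $\Omega$, so $\int_\Omega f\ge1/4$. Equation (9) completes the proof. $\square$

For example, let $p$ be the Gaussian with mean $\mathbf c$ and covariance $I/400$, conditioned on $I_d$. It satisfies the hypothesis of Theorem 3. It is also a stable deep model with $d$ seeds, one computed node $1-\frac4d\|\mathbf x-\mathbf c\|_2^2$, and $\lambda=B=50d$. By Theorem 1, the rectifier reduces the number of neurons needed for this pdf from exponential to polynomial.

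The same example shows that Theorem 1 fails for the Kullback–Leibler divergence. If $\mathrm{KL}(p\,\|\,\tilde p)\le1/800$, then $f>0$ almost everywhere, so $f\ge0$ on $I_d$. Pinsker's inequality gives $W(p,\tilde p)\le1/40$, and Theorem 3 applies.

## 4. Conclusions

Rectification and normalization were built into the SC-NN-4pdf to produce a proper pdf. They also allow a single hidden layer to verify the computation of a deep model. In Wasserstein distance, polynomially many logistic neurons suffice for stable deep models with $O(d)$ nodes and polynomial bound, and for circuit samplers with $O(d\log d)$ gates. Cosine neurons with exponentially large weights suffice for all circuit samplers of polynomial size. Without an active rectifier, even a Gaussian is subject to the curse of dimensionality.

Three questions remain open.

First, these are existence theorems. We do not show that backpropagation finds the networks, or that they can be normalized or sampled efficiently in general.

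Second, our $L^1$ guarantee requires added noise. We do not know whether a shallow logistic SC-NN-4pdf of polynomial size can approximate a Gaussian in $L^1$ without it.

Third, we do not show that the factor $2^{O(s/d)}$ is necessary for logistic neurons. By Theorem 2, a superpolynomial lower bound on the number of neurons at fixed $\epsilon$ would imply that the distribution needs more than $O(d\log d)$ gates. To our knowledge, no such circuit lower bound is known for any distribution that can be sampled in polynomial time.

## Abbreviations

| | |
|---|---|
| pdf | Probability density function |
| ReLU | Rectified linear unit |
| SC-NN-4pdf | Soft-constrained neural network for pdfs |
| KL | Kullback–Leibler divergence |

## References

1. Trentin, E. Asymptotic Convergence of Soft-Constrained Neural Networks for Density Estimation. *Mathematics* **2020**, *8*, 572.
2. Trentin, E. Soft-Constrained Neural Networks for Nonparametric Density Estimation. *Neural Process. Lett.* **2018**, *48*, 915–932.
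3. Cybenko, G. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Syst.* **1989**, *2*, 303–314.
4. Barron, A.R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* **1993**, *39*, 930–945.
5. Modha, D.S.; Masry, E. Rate of convergence in density estimation using neural networks. *Neural Comput.* **1996**, *8*, 1107–1122.
6. Domingo-Enrich, C.; Bietti, A.; Vanden-Eijnden, E.; Bruna, J. On Energy-Based Models with Overparametrized Shallow Neural Networks. In Proceedings of ICML, 2021.
7. Eldan, R.; Shamir, O. The Power of Depth for Feedforward Neural Networks. In Proceedings of COLT, 2016.
8. Daniely, A. Depth Separation for Neural Networks. In Proceedings of COLT, 2017.
9. Safran, I.; Reichman, D.; Valiant, P. Depth Separations in Neural Networks: Separating the Dimension from the Accuracy. arXiv:2402.07248.
10. Bortolotto, C.; Ganacim, F.; Oliveira, R.I. Depth Separation for Neural Networks under Gaussian Measure. arXiv:2610.28800.
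11. Depth Separation and Sharp Approximation Bounds under Product Distributions. arXiv:2612.41251.
12. Jalali, S.; Nuzman, C.; Saniee, I. Efficient Deep Learning of GMMs. arXiv:1902.05707.
13. Lee, H.; Ge, R.; Ma, T.; Risteski, A.; Arora, S. On the Ability of Neural Nets to Express Distributions. In Proceedings of COLT, 2017.
14. Cook, S.A. The complexity of theorem-proving procedures. In Proceedings of STOC, 1971; pp. 151–158.
15. Carreira-Perpiñán, M.Á.; Wang, W. Distributed optimization of deeply nested systems. In Proceedings of AISTATS, 2014.
16. von zur Gathen, J.; Gerhard, J. *Modern Computer Algebra*, 3rd ed.; Cambridge University Press: Cambridge, UK, 2013.
17. Plaisted, D.A. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theor. Comput. Sci.* **1984**, *31*, 125–138.
18. Bailey, B.; Telgarsky, M. Size-Noise Tradeoffs in Generative Networks. In Proceedings of NeurIPS, 2018.
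19. Perekrestenko, D.; Müller, S.; Bölcskei, H. Constructive Universal High-Dimensional Distribution Generation through Deep ReLU Networks. In Proceedings of ICML, 2020.
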